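\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\vep}{\varepsilon}
\newcommand{\Ot}{\widetilde O}

\begin{document}

\title{On importance sampling for random walks in sublinear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cost of computing tail probabilities and finite-time ruin probabilities
of a random walk with $n$ steps is studied. The step distribution is
arbitrary and is given by its quantile function. For tail probabilities of
size at least $e^{-L}$, an unbiased importance sampling estimator with
bounded relative error is constructed whose expected cost is
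$(nL)^{1/3}+L^2$, up to logarithmic factors. It is proved that, for tail and
ruin probabilities alike, $(nL)^{1/3}+L$ evaluations of the quantile function
are necessary and sufficient for a fixed relative accuracy, again up to
logarithmic factors. When integrals of the quantile function are available,
both probabilities are computed at a cost that is polynomial in $\log n$
and $L$.
\end{abstract}

\maketitle

\section{Introduction}

Aggregate claims in insurance and workloads in queues are built from many
independent terms. The probability that they become large is seldom known
explicitly, and it is often too small to be found by direct simulation. Let
$S_k=X_1+\dots+X_k$ be a random walk whose steps are independent with common
distribution function $F$. We study the cost of computing the tail
probability and the ruin probability
\[
 p_b=P(S_n>b),\qquad \psi_b=P\Big(\max_{0\le k\le n}S_k>b\Big),
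\]
to a given relative accuracy. Nothing is assumed about $F$. It may have
atoms, and its tails may be light, heavy or irregular.

Standard Monte Carlo needs about $1/p_b$ trajectories of $n$ steps each.
Importance sampling draws the trajectories from another measure and weights
them by the likelihood ratio. An unbiased estimator $\hat p_b$ has
\emph{bounded relative error} if $E\hat p_b^2/p_b^2$ stays bounded, and
\emph{asymptotically optimal relative error} if this ratio tends to one. A
bounded number of trajectories is then enough, so the factor $1/p_b$
disappears. The factor $n$ remains, and it is the subject of this paper.

For fixed $n$ and regularly varying tails, \citet{AK06} obtain bounded
relative error by conditional Monte Carlo, and \citet{DLW07} obtain it by
sampling each step from a mixture of $F$ and a conditional distribution.
\citet{HS09} give sufficient conditions for general mixtures of this kind and
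show that they can be made asymptotically optimal.

\citet{BL08} and \citet{MJB14} let $n$ grow, with $b$ in the large deviation
range. The latter obtain vanishing relative error at cost $O(n)$.
\citet{BG08} and \citet{BL12} treat ruin of heavy-tailed walks over an
infinite horizon. All these algorithms use the shape of the tail, and all
generate the steps one by one.

\citet{LS14} approximate the distribution of a sum of arbitrary
integer-valued variables to a given relative error, with a time bound that is
cubic in $n$. Their method comes from the counting of knapsack solutions, for
which see \citet{D03}, \citet{GMW18} and the recent improvements of
\citet{JPS26} and \citet{CMMZ26}. There the summands have different
distributions, so the input alone has size $n$.

For identically distributed summands, \citet{D88} generates $S_n$ in constant
expected time under regularity conditions on $F$, and \citet{BHM24} compute
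left tails for smooth densities by repeated convolution. \citet{GKKM22} and
\citet{FS26} combine repeated squaring with rounding, at a cost that is
polylogarithmic in $n$, but their guarantees allow a perturbation of the
threshold. This does not control the relative error in $p_b$, which can jump
as a function of $b$.

In this paper the cost is brought below that of a single trajectory, for
every $F$. Suppose that the probability to be computed is at least $e^{-L}$
and that $F$ is given by its quantile function $Q$. Up to logarithmic factors,
and for fixed relative accuracy, the results are the following.
\begin{itemize}
\item There is an unbiased estimator of $p_b$ with bounded relative error and
expected cost $(nL)^{1/3}+L^2$ (Theorem \ref{thm:unb}).
\item The ruin probability $\psi_b$ can be computed at cost $(nL)^{1/3}+L^5$
(Theorem \ref{thm:ruin}).
\item Both algorithms evaluate $Q$ at $(nL)^{1/3}+L$ points, and no algorithm
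can do with fewer (Theorem \ref{thm:low}).
\item If integrals of $Q$ can be evaluated, the term $(nL)^{1/3}$ disappears
from all the upper bounds.
\end{itemize}
We know of no earlier algorithm for either probability that has a relative
error guarantee for all $F$ and a cost sublinear in $n$.

The underlying fact is that $Q$ can be replaced by a step function with about
$L$ steps, and that the only visible effect on the tail of $S_n$ is a
translation by a constant. The rounded walk is sampled through the numbers of
steps of each size. The constant is an integral, and estimating it is the only
source of the term $(nL)^{1/3}$.

Several ingredients are borrowed. The separate treatment of the centre and the
tails of $F$ is classical in uniform limit theorems, see \citet{LC65}.
Rounding followed by a correction through sampling is due to \citet{D03}, and
merging of compressed distributions is used by \citet{GMW18}. The exponent
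$1/3$ reflects the rate $K^{-3/2}$ that \citet{N92} found for randomized
integration of monotone functions from $K$ values. The bias is removed as in
\citet{RG15}, and one sampling measure is multicanonical in the sense of
\citet{BN92}. For ruin we use the identity of \citet{S56}, whose continuous
analogue is applied to simulation by \citet{GMU22}. The main new steps are the
relative error bounds of Lemmas \ref{lem:coarse} and \ref{lem:second}, which
hold for every $F$.

Section \ref{sec:alg} describes the two basic algorithms and Section
\ref{sec:err} analyses their error. The unbiased estimator is constructed in
Section \ref{sec:unb}, and ruin probabilities are treated in Section
\ref{sec:ruin}. Section \ref{sec:low} contains the lower bounds and Section
\ref{sec:ex} some examples.

\section{Coarsening algorithms}\label{sec:alg}

Write $X_i=Q(U_i)$, where $Q(u)=\inf\{x:F(x)\ge u\}$ and the $U_i$ are
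independent and uniform on $(0,1)$. Arithmetic on real numbers, comparisons,
elementary functions, and uniform and binomial random variates have unit cost.
For binomial variates this is justified by algorithms with bounded expected
running time, see \citet[Section X.4]{D86}. A multinomial vector with $k$
classes then costs $O(k)$.

Information about $F$ is obtained through \emph{evaluations}, also of unit
cost. In the \emph{quantile model} an evaluation returns a value $Q(u)$. In
the \emph{integral model} it may also return $\int_u^vQ$, for $0<u<v<1$.

Throughout, $L\ge1$ and $0<\vep\le1$ are given. The letter $C$ denotes
absolute constants, and $\Ot$ hides an absolute constant times a fixed power
of $\log(2nL/\vep)$. Put
\[
 \Lambda=2L+C_0\log(2n/\vep),\qquad \rho=e^{-\Lambda},
\]
so that $\Lambda=\Ot(L)$. Every accuracy parameter $\theta\in(0,1]$ used below
is at least a fixed power of $\vep/2n$, and the absolute constant $C_0$ is
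chosen so large that
\begin{equation}\label{eq:rho}
 \rho\le\theta/(100n).
\end{equation}
Errors are measured by
\[
 d(X,X')=\sup_z\Big|\log\frac{P(X>z)+\rho}{P(X'>z)+\rho}\Big|.
\]
This distance depends only on the two laws and satisfies the triangle
inequality. It does not increase if an independent variable is added to both
arguments, or if both are replaced by their positive parts.

The first algorithm replaces $Q$ by a step function that is suitable for a sum
of $r$ terms. In the tails, where few of the $U_i$ fall, it uses a fixed grid.
In the centre the required grid would have about $\sqrt r$ points, so its
cells are grouped into blocks on which $Q$ varies little.

\begin{alg}[Coarsening]\label{alg:c}
The input is $Q$, an integer $1\le r\le n$ and an accuracy $\theta$. Put
\[
 \delta=\frac{\theta}{\Lambda(5+\log r)},\quad
 m=1+\Big\lceil\frac{216}{\delta}\Big\rceil,\quad
 \gamma(v)=\min\Big\{\frac12,\ \delta\log\Big(1+\sqrt{\frac{\Lambda}{rv}}\Big)\Big\}.
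\]
\begin{itemize}
\item Let $q_0$ be the largest power of two with $q_0\le\rho^2/(4r)$. The
intervals $(q,2q]$ and $(1-2q,1-q]$, $q=q_0,2q_0,\dots,1/4$, are called
\emph{bands}. A band is \emph{central} if $rq\ge\Lambda$ and \emph{outer}
otherwise.
\item A band of length $q$ consists of $k_q$ equal \emph{cells}, where $k_q$
is the power of two in $[3/\gamma(q),6/\gamma(q))$.
\item In an outer band every cell is a \emph{block}. A central band starts as
a single block. Call a block \emph{wide} if it is not a cell, and define the
\emph{spread} of $(u,v]$ as $Q(v)-Q(u)$. Bisect a wide block of largest
spread. Repeat until $m\log_2k_q$ bisections have been made or no wide block
remains. Let $\tau$ be the largest spread of a remaining wide block in the
band, with $\tau=0$ if there is none.
\item Put $\widetilde Q=Q(v)$ on each block $(u,v]$. On the end pieces
$(0,q_0]$ and $(1-q_0,1)$ put $\widetilde Q=Q(q_0)$ and
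$\widetilde Q=Q(1-q_0)$. The blocks and end pieces are the \emph{steps} of
$\widetilde Q$.
\end{itemize}
\end{alg}

Let $W$ be the union of the remaining wide blocks and define
\begin{gather*}
 c=r\int_W(\widetilde Q-Q),\qquad G=4\sum\tau\sqrt{rq\Lambda},\\
 \widetilde S=\sum_{i=1}^r\widetilde Q(U_i),\qquad \hat S=\widetilde S-c+G.
\end{gather*}
The sum in $G$ is over the central bands, each with its own $q$ and $\tau$.
In the integral model $c$ is computed exactly and we put $\hat c=c$. In the
quantile model $\hat c$ is the Monte Carlo estimate of $c$ based on $K$
independent uniform points in each central band, where $K$ will be specified.

The second algorithm adds up $n$ discrete terms in pairs and coarsens after
each round. To \emph{coarsen} $r$ independent terms with a known common
discrete law means the following. Write them as $Q'(U_i')$, with $U_i'$
independent and uniform. Run Algorithm \ref{alg:c} for $(Q',r,\theta)$,
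compute its constant $c'$ exactly, and replace the terms by
$\widetilde Q'(U_i')+(G'-c')/r$. The \emph{label} of a new term is the step of
$\widetilde Q'$ that contains $U_i'$.

\begin{alg}[Merging]\label{alg:m}
The input is a step function $\widetilde Q$ and an accuracy $\theta$. Start
with the $n$ main terms $\widetilde Q(U_i)$, labelled by the steps that
contain the $U_i$, and with one further term, the carry, equal to $0$. Coarsen
the main terms. Then repeat the following while main terms remain.
\begin{itemize}
\item If their number is odd, add one of them to the carry and coarsen the
carry.
\item Add the others in pairs and coarsen the sums. These are the new main
terms.
\end{itemize}
The final carry is denoted $Y$.
\end{alg}

There are at most $J=3+2\log_2n$ coarsenings. Only the laws of the terms are
computed, and not the terms themselves. The variables $U_i'$ are specified as
follows. List the possible combinations of labels of the one or two
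constituents in order of increasing sum. Assign to them consecutive
subintervals of $(0,1)$, with lengths equal to their probabilities. Then let
$U_i'$ be uniform on the subinterval of the realized combination, using fresh
randomness. This defines $Y$ jointly with $U_1,\dots,U_n$.

\section{Analysis of the coarsening error}\label{sec:err}

The idea is to push all the $U_i$ slightly upwards. The push changes no
probability by much, but it increases the sum by more than the rounding error.
With the notation of Algorithm \ref{alg:c}, let
\[
 w(u)=\int_0^{\min(u,1-u)}\gamma(v)\,dv.
\]
Since $|w'|\le1/2$ and $w(0)=w(1)=0$, the map $u\mapsto u-w(u)$ is an
increasing bijection of $(0,1)$. Let $\Theta$ be its inverse.

\begin{lem}\label{lem:push}
If $u$ lies in a band of length $q$, then $\Theta(u)\ge u+2q/k_q$. For every
Borel set $A\subset(0,1)^r$,
\[
 P\big((\Theta(U_i))_{i\le r}\in A\big)+\rho
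 \le e^\theta\big[P\big((U_i)_{i\le r}\in A\big)+\rho\big].
\]
\end{lem}

\begin{proof}
With $v=\Theta(u)$ we have $v-u=w(v)\ge w(u)-(v-u)/2$. Since $\gamma$ is
nonincreasing, $w(u)\ge q\gamma(q)$. Hence
$v-u\ge\frac23q\gamma(q)\ge2q/k_q$.

The variable $\Theta(U_i)$ has density $1-w'$. Put $y(v)=\sqrt{\Lambda/(rv)}$.
If $|s|\le\log(1+y)$, then $e^s-1-s\le y-\log(1+y)\le\min(y,y^2/2)$. As
$\int w'=0$, it follows that
\[
 \int_0^1(1-w')^{1/\delta}\le\int_0^1e^{-w'/\delta}
 \le1+2\int_0^1\min(y,y^2/2)\,dv\le1+\frac\Lambda r(4+\log r),
\]
where the last integral was split at $v=\Lambda/r$. Let $x_1$ and $x$ be the
probabilities on the left and on the right in the lemma. By H\"older's
inequality and the inequality $x^{1-\delta}\rho^\delta\le x+\delta\rho$,
\[
 x_1\le x^{1-\delta}e^{\delta\Lambda(4+\log r)}
 \le e^{\delta\Lambda(5+\log r)}(x+\delta\rho)=e^\theta(x+\delta\rho).
\]
The claim follows because $\delta\le\theta/5\le1-e^{-\theta}$.
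\end{proof}

\begin{lem}\label{lem:coarse}
Algorithm \ref{alg:c} has cost $\Ot(L/\theta)$, and $\widetilde Q$ has
$\Ot(L/\theta)$ steps. With $S=\sum_{i=1}^rQ(U_i)$ and any real $x$,
\begin{equation}\label{eq:coarse}
 P(\hat S<S)\le\rho^2,\qquad d(\hat S,S)\le2\theta,\qquad
 d(S+xG,S)\le2\theta(1+|x|).
\end{equation}
Moreover, $\hat c=c+\xi G$, where
\begin{equation}\label{eq:xi}
 Ee^{t\xi}\le\exp\Big(\frac{t^2r}{2K\Lambda}\Big)\quad\text{for all real }t.
\end{equation}
\end{lem}

\begin{proof}
\emph{Size.} There are $O(\Lambda)$ bands. On each side, number the outer
bands $i=0,1,\dots$ from the centre. The $i$th has $\Lambda/(rq)>2^i$, so
$k_q\le12+36/(\delta(i+1))$. The outer bands therefore contain
$O(\Lambda+\delta^{-1}\log\Lambda)$ cells. There are at most $2\log_2r$
central bands, and for these $\gamma(q)\ge\delta\sqrt{\Lambda/(rq)}\log2$.
Hence
\begin{equation}\label{eq:kq}
 k_q\le9\delta^{-1}\sqrt{rq/\Lambda}.
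\end{equation}
Each central band receives at most $m\log_2k_q$ bisections, and a bisection
needs one evaluation and an update of a priority queue. This proves the first
statement.

\emph{The rounding error.} Let $Q^\circ=Q$ on $W$ and
$Q^\circ=\widetilde Q$ elsewhere, and put $S^\circ=\sum_iQ^\circ(U_i)$. Except
with probability $\rho^2/2$ no $U_i$ falls in an end piece, and then
$S\le S^\circ$. In a central band with $\tau>0$, the contribution to
$\widetilde S-S^\circ$ is $\tau Z$, where $Z$ is a sum of independent
variables in $[0,1]$ and has variance at most $rq$. The other bands contribute
nothing. Since $rq\ge\Lambda$, Bernstein's inequality gives
\[
 P\big(|Z-EZ|>4\sqrt{rq\Lambda}\big)
 \le2\exp\Big(-\frac{16rq\Lambda}{2rq+\frac83\sqrt{rq\Lambda}}\Big)\le2\rho^3.
\]
Also $E(\widetilde S-S^\circ)=c$. Outside the exceptional events we thus have
\begin{equation}\label{eq:round}
 S\le S^\circ\le\hat S\le S^\circ+2G.
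\end{equation}

\emph{The gain from the push.} Put $S^\uparrow=\sum_iQ(\Theta(U_i))$. Consider
a band with cell endpoints $u_0<\dots<u_k$, $k=k_q$, and let $x_j=Q(u_j)$. If
$u\in(u_{j-1},u_j]$, then $Q^\circ(u)\le x_j$. By Lemma \ref{lem:push},
$Q(\Theta(u))\ge x_j$, and $Q(\Theta(u))\ge x_{j+1}$ if $j<k$. In particular
no band contributes negatively to $S^\uparrow-S^\circ$.

Suppose the band is central with $\tau>0$. Then all $m\log_2k$ bisections were
made. Each bisected block had spread at least $\tau$, because at that time
some wide block contained the final wide block of spread $\tau$. Bisected
blocks have only $\log_2k$ possible lengths, so $m$ of them have the same
length and are disjoint. At most one of these contains the first cell, whence
\[
 \sum_{j=1}^{k-1}\min(x_{j+1}-x_j,\tau)\ge(m-1)\tau.
\]
The contribution of the band to $S^\uparrow-S^\circ$ is therefore at least
$\tau Z'$, where $Z'$ is a sum of independent variables in $[0,1]$ and, by
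\eqref{eq:kq},
\[
 EZ'\ge rq(m-1)/k_q\ge24\sqrt{rq\Lambda}\ge24\Lambda.
\]
Chernoff's bound gives $P(Z'<EZ'/2)\le e^{-EZ'/8}\le\rho^3$. Outside the
exceptional events, $S^\uparrow\ge S^\circ+3G$.

\emph{Conclusion.} By \eqref{eq:rho} the exceptional events have total
probability at most $\rho^2/2+6\rho^3\log_2r\le\rho^2$. Outside them, by
\eqref{eq:round}, both $\hat S$ and $S+G$ lie between $S$ and $S^\uparrow$.
If $S'$ is either of these two variables, Lemma \ref{lem:push} gives
\[
 P(S'>z)+\rho\le P(S^\uparrow>z)+\rho+\rho^2
 \le(e^\theta+\theta)\big(P(S>z)+\rho\big),
\]
while $P(S>z)+\rho\le(1+\rho)(P(S'>z)+\rho)$. Hence $d(S',S)\le2\theta$. The
last bound in \eqref{eq:coarse} follows by iterating the shift by $G$ and
using the monotonicity of the tail.

Finally, the estimate for a central band is $rq$ times an average of $K$
independent variables in $[0,\tau]$, and $\sum(rq\tau)^2\le rG^2/\Lambda$.
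Hoeffding's lemma gives \eqref{eq:xi}. If $G=0$, then $\hat c=c=0$ and we take
$\xi=0$.
\end{proof}

A variable $\zeta$ with $Ee^{t\zeta}\le e^{t^2v/2}$ for all $t$ is called
\emph{sub-Gaussian with parameter} $v$. It satisfies $E\zeta^2\le v$,
$Ee^{t|\zeta|}\le2e^{t^2v/2}$ and $P(\pm\zeta>x)\le e^{-x^2/2v}$ for $x>0$.

\begin{lem}\label{lem:merge}
Let $\widetilde Q$ have $k$ steps and put
$\widetilde S=\sum_{i=1}^n\widetilde Q(U_i)$. In Algorithm \ref{alg:m},
\[
 P(Y<\widetilde S)\le J\rho^2,\qquad d(Y,\widetilde S)\le2J\theta.
\]
The law of $Y$ has $\Ot(L/\theta)$ atoms and is computed at cost
$\Ot(k+L^2/\theta^2)$. At the same cost one can generate, conditionally on any
value of $Y$, the vector $N$ of the numbers of $U_i$ in the steps of
$\widetilde Q$. Given $Y$ and $N$, the $U_i$ are, up to order, independent and
uniform on their steps.
\end{lem}

\begin{proof}
The terms that exist at any one time are independent. By Lemma
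\ref{lem:coarse}, a coarsening decreases their total with probability at most
$\rho^2$, and it moves the total by at most $2\theta$ in the distance $d$.
This gives the two inequalities.

The first coarsening starts from $k$ labels, and each later one from
$\Ot(L^2/\theta^2)$ combinations of labels. After these are sorted and
cumulative sums are formed, values and integrals of $Q'$ are found by binary
search. The joint law of a combination and the new label is obtained by
intersecting two partitions of $(0,1)$ into intervals. Altogether the cost is
$\Ot(k+L^2/\theta^2)$.

Everything that happens after a coarsening depends only on the labels of the
terms that then exist and on fresh randomness. Given all of this, the
combinations behind the new terms are independent, each with a law determined
by its new label. So draw the label of $Y$ given its value, and go through the
coarsenings in reverse order. At each of them we know how many of the new
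terms carry each label, and one multinomial vector per label gives the numbers
of the underlying combinations. This ends with $N$. The last statement holds
because $Y$ depends on the $U_i$ only through their labels.
\end{proof}

The two lemmas give an approximation of the whole tail of $S_n$.

\begin{thm}\label{thm:tail}
For every $F$, a discrete distribution $H$ with $\Ot(L/\vep)$ atoms can be
computed such that, with probability at least $1-\vep/(100n)$,
\[
 e^{-\vep}\le\frac{1-H(b)+e^{-L}}{p_b+e^{-L}}\le e^{\vep}
 \quad\text{for all }b.
\]
In the quantile model this takes $\Ot((nL/\vep^2)^{1/3}+L/\vep)$ evaluations
and has cost $\Ot((nL/\vep^2)^{1/3}+L^2/\vep^2)$. In the integral model the
algorithm is deterministic, the bound always holds, and the terms
$(nL/\vep^2)^{1/3}$ can be omitted.
\end{thm}

\begin{proof}
Put $\kappa=\log(200n/\vep)$ and
$K=\lceil16\Lambda/\vep+6(n\Lambda\kappa/\vep^2)^{1/3}\rceil$. In the integral
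model leave out the second term. Run Algorithm \ref{alg:c} with $r=n$ and
$\theta=\Lambda/K\le\vep/16$, and compute $\hat c$. In the quantile model
$\theta\xi$ is sub-Gaussian with parameter $n\Lambda/K^3$, so
$\theta|\xi|\le\vep/8$ except with probability $2e^{-\kappa}$. In the integral
model $\xi=0$. For such a value of $\hat c$, \eqref{eq:coarse} gives
\[
 d(\widetilde S-\hat c+G,S_n)\le4\theta+2\theta|\xi|\le\vep/2.
\]
Run Algorithm \ref{alg:m} with accuracy $\vep/(4J)$ and let $H$ be the law of
$Y-\hat c+G$. Its distance to the law of $S_n$ is at most $\vep$. Replacing
$\rho$ by the larger number $e^{-L}$ only brings the ratio closer to one.
\end{proof}

\section{Achieving bounded relative error}\label{sec:unb}

In this section $\vep=1$. The variable $Y$ is used to define two sampling
measures. The first conditions on $Y$ being large. It covers almost all of
$\{S_n>b\}$, and under it the indicator of this event is approximated at a
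random level of precision. The second is a mixture of the conditional measures
$P(\,\cdot\mid Y\ge y)$ over all $y$. It covers the rest and is used rarely.

Put $K_0=\lceil\Lambda+(n\Lambda)^{1/3}\rceil$ in the quantile model and
$K_0=\lceil\Lambda\rceil$ in the integral model. Let $K_j=2^jK_0$ and
$\theta_j=\Lambda/K_j\le2^{-j}$, and let $j^*$ be the first $j\ge0$ with
$K_j\ge n$. For $0\le j<j^*$, Algorithm \ref{alg:c} with input
$(Q,n,\theta_j)$ defines $\widetilde S_j$, $c_j$ and $G_j$. Let $\hat c_j$ be
based on $K_j$ fresh points per band, and put
\[
 I_{-1}=0,\qquad I_j=I\{\widetilde S_j-\hat c_j+G_j>b\},\qquad
 I_{j^*}=I\{S_n>b\}.
\]
All levels use the same $U_1,\dots,U_n$. Let $\pi_j$ be the probabilities on
$\{0,\dots,j^*\}$ proportional to $2^{-j}$, and put
$\kappa=\log(n(\Lambda+1))$.

\begin{alg}[Mixture estimator]\label{alg:u}
Run Algorithm \ref{alg:c} with input $(Q,n,\theta_0)$, and compute $\hat c$
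with $K=\lceil2\kappa K_0\rceil$. Run Algorithm \ref{alg:m} with accuracy
$1/J$. Treating $\hat c$ as fixed, put
\[
 B=\{Y-\hat c+G+G/\theta_0>b\},\qquad g(y)=\frac1{P(Y\ge y)+\rho}.
\]
\begin{itemize}
\item Draw $j$ with probability $\pi_j$. Generate $I_{j-1}$ and $I_j$ under
$P(\,\cdot\mid B)$ and put $Z_1=P(B)(I_j-I_{j-1})/\pi_j$. If $P(B)=0$, put
$Z_1=0$.
\item With probability $1-1/n$ put $Z_2=0$. Otherwise generate $Y$ and $S_n$
under the measure $g(Y)\,dP/Eg(Y)$ and put
\[
 Z_2=n\,\frac{Eg(Y)}{g(Y)}\,I\{S_n>b\}\,I_{B^c}.
\]
\end{itemize}
The output is $Z=Z_1+Z_2$.
\end{alg}

\begin{thm}\label{thm:unb}
For all $F$, $n$, $b$ and $L$,
\[
 EZ=p_b,\qquad EZ^2\le C\log(2n)\,(p_b+e^{-L})^2.
\]
In the quantile model the expected number of evaluations is
$\Ot((nL)^{1/3}+L)$ and the expected cost is $\Ot((nL)^{1/3}+L^2)$. In the
integral model they are $\Ot(L)$ and $\Ot(L^2)$. Consequently, the average of
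$O(\log 2n)$ independent copies of $Z$ obeys the same cost bounds, is
unbiased, and has variance at most $p_b^2$ whenever $p_b\ge e^{-L}$.
\end{thm}

\begin{proof}
Given $\hat c$, the sum over the levels telescopes and $Z_1$ has mean
$P(S_n>b,\,B)$. The mean of $Z_2$ is $P(S_n>b,\,B^c)$. Hence $EZ=p_b$. Write
$\bar p=p_b+\rho$.

\emph{The levels.} Fix $j<j^*$. Put $\hat S_j=\widetilde S_j-c_j+G_j$ and
$\hat c_j-c_j=\xi_jG_j$, and condition on $\xi_j$. With $x=|\xi_j|G_j$, on the
event $\{\hat S_j\ge S_n\}$ both $I_j$ and $I_{j^*}$ lie between
$I\{S_n-x>b\}$ and $I\{\hat S_j+x>b\}$. By \eqref{eq:coarse},
\[
 P(I_j\ne I_{j^*}\mid\xi_j)\le(e^s-e^{-s})\bar p+2\rho^2,\qquad
 s=4\theta_j+2\theta_j|\xi_j|.
\]
In the integral model $\xi_j=0$. In the quantile model $\theta_j\xi_j$ is
sub-Gaussian with parameter $n\Lambda/K_j^3\le4^{-j}$. In both cases the
Cauchy--Schwarz inequality gives $E(e^s-e^{-s})\le2Ese^s\le C2^{-j}$. Since
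$\rho\le\theta_j$ and $EI_{j^*}=p_b$, we obtain
\begin{equation}\label{eq:levels}
 E|I_j-I_{j-1}|\le C2^{-j}\bar p,\qquad0\le j\le j^*.
\end{equation}

\emph{The first term.} Put $Y^*=Y-c+G$. By Lemmas \ref{lem:coarse} and
\ref{lem:merge},
\begin{equation}\label{eq:star}
 P(Y^*<S_n)\le(J+1)\rho^2,\qquad d(Y^*,S_n)\le4.
\end{equation}
We have $B=\{Y^*+(1/\theta_0-\xi)G>b\}$, where $\theta_0\xi$ is sub-Gaussian
with parameter $1/(2\kappa)\le1$. Thus \eqref{eq:coarse} gives
$P(B\mid\hat c)\le e^{8+2\theta_0|\xi|}\bar p$, and so
$EP(B\mid\hat c)\le C\bar p$. The $I_j$ are independent of $\hat c$, and
$\pi_j\ge2^{-j-1}$. By \eqref{eq:levels},
\[
 EZ_1^2\le EP(B\mid\hat c)\sum_{j=0}^{j^*}\frac{E|I_j-I_{j-1}|}{\pi_j}
 \le C(j^*+1)\bar p^2.
\]

\emph{The second term.} The function $y\mapsto P(Y\ge y)$, evaluated at $Y$,
is stochastically larger than a uniform variable. Hence
$Eg(Y)\le\log(1+1/\rho)\le\Lambda+1$, and
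\[
 EZ_2^2\le n(\Lambda+1)\,E\big[1/g(Y);\ S_n>b,\ B^c\big],
\]
with the expectation on the right taken under the original measure. On the
event $\{Y^*\ge S_n>b\}$ we have $1/g(Y)\le P(Y^*>b)+\rho\le e^4\bar p$. This
event meets $B^c$ only if $\theta_0\xi>1$, which has probability at most
$e^{-\kappa}$ and is independent of $(Y,S_n)$. On $\{Y^*<S_n\}$ we use
$1/g\le2$. By \eqref{eq:star} and the definitions of $\kappa$ and $\Lambda$,
\[
 EZ_2^2\le n(\Lambda+1)\big[e^{4-\kappa}\bar p^2+2(J+1)\rho^2\big]
 \le C(p_b+e^{-L})^2.
\]

\emph{The cost.} By Lemmas \ref{lem:coarse} and \ref{lem:merge}, the initial
computations and the generation of $(Y,N)$ under either sampling measure take
$\Ot(K_0)$ evaluations and cost $\Ot(K_0+L^2)$. Only the levels $j-1$ and $j$
are constructed. If $j<j^*$, split $N$ by multinomial vectors into the counts
for the common refinement of the three partitions involved. These counts
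determine $I_{j-1}$ and $I_j$, and the cost is $\Ot(K_j)$. If $j=j^*$,
generate all the $U_i$ from $N$. The cost is again $\Ot(K_j)$, as
$n\le K_{j^*}$. Now $\sum_j\pi_jK_j\le(j^*+1)K_0$. Finally, the $n$ steps
needed for $Z_2$ are generated with probability $1/n$.
\end{proof}

\begin{rem}
Averaging a further logarithmic number of copies gives asymptotically optimal
relative error as $nL\to\infty$, within the same cost bounds. As is usual for
multilevel estimators, $Z$ can be negative.
\end{rem}

\section{Ruin probabilities}\label{sec:ruin}

Let $b\ge0$. Let $\ell=(\ell_1\ge\dots\ge\ell_\nu)$ be the cycle lengths of a
uniform random permutation of $n$ elements, and let $S^{(1)},S^{(2)},\dots$ be
independent copies of the walk, independent of $\ell$. \citet{S56} proved
that, for every $F$,
\[
 \max_{0\le k\le n}S_k\overset{d}{=}\sum_{i=1}^\nu\big(S^{(i)}_{\ell_i}\big)^+.
\]
Thus $\psi_b=Eh(\ell)$, where $h(\ell)$ is the conditional probability, given
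$\ell$, that the right-hand side exceeds $b$. The lengths are generated by
repeatedly removing from $n$ a uniformly distributed part of what remains.

The expected number of sets of cycles that consist of $m_k$ cycles of length
$k$, for each $k$, is $\prod_k1/(k^{m_k}m_k!)$ if $\sum km_k\le n$, and zero
otherwise. Expanding the product therefore gives, for any function $y\ge0$,
\begin{equation}\label{eq:cycles}
 E\prod_{i=1}^\nu(1+y(\ell_i))\le\exp\Big(\sum_{k=1}^n\frac{y(k)}k\Big).
\end{equation}

We will compute $h(\ell)$ by Theorem \ref{thm:tail} and average over $\ell$.
The difficulty is to bound the second moment. The union bound
$h\le2^\nu\psi_b$ loses a power of $n$. The next lemma shows that a short
cycle can be absorbed by a long one at almost no loss.

\begin{lem}\label{lem:absorb}
Let $Y_0,Y_1,\dots$ be independent and identically distributed, and put
$T_a=Y_1+\dots+Y_a$. Suppose that $t=\sqrt{\Lambda/(a+1)}\le1/4$. Then there
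is $a'\in\{a,a+1\}$ such that, for all $z$,
\[
 P(T_a+Y_0^+>z)\le(1+4t)P(T_{a'}>z)+2\rho^2.
\]
\end{lem}

\begin{proof}
Put $T=Y_0+T_a$ and $\alpha=P(Y_0>0)$. Let $N_+$ and $N_-$ be the numbers of
positive and nonpositive terms among $Y_0,\dots,Y_a$. By Hoeffding's
inequality the event $A=\{N_+\le(a+1)(\alpha+t)\}$ has probability at least
$1-\rho^2$.

Suppose $\alpha>1/2$. The variable $Y_0^+$ is stochastically smaller than
$Y_0$ conditioned to be positive. By exchangeability,
\[
 P(T_a+Y_0^+>z)\le E\Big[\frac{N_+}{(a+1)\alpha};\ T>z\Big]
 \le(1+2t)P(T>z)+2\rho^2.
\]

Suppose $\alpha\le1/2$. By exchangeability,
\[
 P(T_a+Y_0^+>z,\,A)
 =E\Big[\frac1{a+1}\sum_{i=0}^aI\{T-Y_i+Y_i^+>z\};\ A\Big].
\]
An indicator with $Y_i>0$ equals $I\{T>z\}$ and is no larger than any
indicator with $Y_i\le0$. The average over all $i$ is therefore at most the
average over those with $Y_i\le0$. On $A$ we have $N_-\ge(a+1)(1-\alpha-t)$,
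so the last display is at most
\[
 \frac{P(Y_0\le0,\ T_a>z)}{1-\alpha-t}\le\frac{P(T_a>z)}{1-2t}
 \le(1+4t)P(T_a>z).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:second}
For every $F$, $\ Eh(\ell)^2\le C\Lambda^3\log^2(2n)\,(\psi_b+\rho)^2$.
\end{lem}

\begin{proof}
Put $\phi(x)=\min(1,4\sqrt{\Lambda x})$. Let $1\le k,l\le n$, and let $S_k$,
$S_l'$ and $R$ be independent, where $S'$ is a copy of the walk. We claim that
\begin{equation}\label{eq:absorb}
 P(S_k+(S'_l)^++R>b)+\rho
 \le(1+\phi(l/k))\max_{k'\in\{k,k+l\}}\big[P(S_{k'}+R>b)+\rho\big].
\end{equation}
If $\phi(l/k)=1$, this is the union bound. Otherwise apply Lemma
\ref{lem:absorb} to sums of $l$ steps, with $a=\lfloor k/l\rfloor$, after
conditioning on $R$ and on the remaining $k-al$ steps. Here $4t\le\phi(l/k)$,
and $2\rho\le\phi(l/k)$ by \eqref{eq:rho}. This proves the claim.

If the sum in Spitzer's identity exceeds $b\ge0$, there is a first index $j$
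with a positive term, and then
$S^{(j)}_{\ell_j}+\sum_{i>j}(S^{(i)}_{\ell_i})^+>b$. Absorb the terms with
$i>j$ one at a time by \eqref{eq:absorb}. The length of the first sum stays
between $\ell_j$ and $n$, and $P(S_k>b)\le\psi_b$ for $k\le n$. Hence
\[
 h(\ell)\le(\psi_b+\rho)\sum_{j=1}^\nu\prod_{i>j}\big(1+\phi(\ell_i/\ell_j)\big).
\]
Fix $s\ge0$ with $2^s\le n$, and suppose that $a$ of the lengths lie in
$[2^s,2^{s+1})$. Their terms in the last sum add up to at most
\[
 (1+2+\dots+2^{a-1})\prod_{\ell_i<2^s}\big(1+\phi(\ell_i/2^s)\big)
 \le\prod_{\ell_i<2^{s+1}}\big(1+\phi(\ell_i/2^s)\big)=:V_s.
\]
Use $(1+\phi)^2\le1+3\phi$ and \eqref{eq:cycles}, and split the sum below at
$k=2^s/(16\Lambda)$. This gives
\[
 EV_s^2\le\exp\Big(3\sum_{k<2^{s+1}}\frac{\phi(k/2^s)}k\Big)
 \le\exp\big(9+3\log(32\Lambda)\big).
\]
Minkowski's inequality, applied to the sum over $s$, completes the proof.
\end{proof}

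\begin{thm}\label{thm:ruin}
For every $F$ and $b\ge0$, an estimate $\hat\psi_b$ can be computed such that
\[
 P\big(|\hat\psi_b-\psi_b|\le\vep(\psi_b+e^{-L})\big)\ge0.9.
\]
In the quantile model this takes $\Ot((nL/\vep^2)^{1/3}+L/\vep)$ evaluations
and has cost $\Ot((nL/\vep^2)^{1/3}+L^5/\vep^4)$. In the integral model the
terms $(nL/\vep^2)^{1/3}$ can be omitted.
\end{thm}

\begin{proof}
Generate $M=\lceil C\Lambda^3\log^2(2n)/\vep^2\rceil$ independent copies of
$\ell$. By Lemma \ref{lem:second} and Chebyshev's inequality, for $C$ large
the average of $h$ over these copies is within $\vep(\psi_b+\rho)/4$ of
$\psi_b$ with probability at least $0.96$. By \eqref{eq:cycles},
$E2^\nu\le en$. With probability at least $0.99$, no copy has more than
$\nu_0=\log_2(100enM)$ cycles. If one does, stop and return $0$.

Put $\vep'=\vep/(8\nu_0\log_2(2n))$. Apply Theorem \ref{thm:tail}, with
$\Lambda$ and $\vep'$ in place of $L$ and $\vep$, to each $S_{2^s}$ with
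$2^s\le n$. With probability at least $0.98$, all the resulting laws are
within distance $\vep'$ of the true ones. No further evaluations are made.

For a given $\ell$, convolve these laws according to the binary digits of each
$\ell_i$, take positive parts, and convolve the results. After each
convolution reduce the number of atoms to $\Ot(L/\vep)$ at an error $\vep'$.
This is done deterministically by Theorem \ref{thm:tail} for a single term,
since integrals are available for an explicit discrete law. At most
$\nu_0\log_2(2n)$ laws and as many reductions are involved, so the total error
in $d$ is at most $\vep/4$. We obtain $\hat h$ with
$|\hat h-h|\le0.3\vep(h+\rho)$, at cost $\Ot(L^2/\vep^2)$. The average of
$\hat h$ over the $M=\Ot(L^3/\vep^2)$ copies is the required estimate.
\end{proof}

\section{Lower bounds on the cost}\label{sec:low}

Fix $n$, $L$ and $\vep\le1/2$. Call a randomized algorithm \emph{accurate} if,
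for all $F$ and $b$ with $p_b\ge e^{-L}$, its output is within $\vep p_b$ of
$p_b$ with probability at least $2/3$. It may choose its evaluations
adaptively and it need not be unbiased.

\begin{thm}\label{thm:low}
There are absolute constants $a_0>0$ and $L_0$ such that, for $L\ge L_0$, the
worst-case expected number of evaluations of an accurate algorithm is at least
\begin{itemize}
\item[(i)] $a_0(nL/\vep^2)^{1/3}$ in the quantile model, if $n\ge L^2/\vep$,
even when evaluations of $F$ and of its density are also allowed;
\item[(ii)] $a_0L/\log L$ in both models, if $n\ge2$.
\end{itemize}
The same holds with $\psi_b$ in place of $p_b$.
\end{thm}

\begin{proof}
(i) Let $K=\lfloor a_1(nL/\vep^2)^{1/3}\rfloor$, where $a_1\le1/64$ is a small
constant that is chosen before $L_0$. The assumption on $n$ gives
$a_1L-1\le K\le a_1n/L$. Let $\beta_j$ be the tent function with slopes
$\pm1/2$ on $[(j-1)/K,j/K]$, equal to zero elsewhere. Its height is $1/(4K)$
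and its integral is $1/(8K^2)$. For $\sigma\in[-1,1]^K$, let a step be normal
with mean $0$ and standard deviation $12$ with probability $1/2$, and let it
otherwise equal
\[
 V-\tfrac12+\sum_{j=1}^K\sigma_j\beta_j(V),\qquad V\text{ uniform on }(0,1).
\]
This expression is increasing in $V$ and does not depend on $\sigma$ at the
points $j/K$. Hence a value of $Q$, $F$ or the density depends on at most one
$\sigma_j$, with $j$ determined by the argument. Put $b=4\sqrt{nL}$ and write
$p(\sigma)$ for $p_b$. Call $\sigma$ \emph{typical} if
$|\sum_j\sigma_j|\le10\sqrt K$.

Let $\sigma$ be typical. Let $N$ be the number of normal steps, $R$ the sum of
the other steps, and $A_j$ the sum of $\beta_j(V)$ over the other steps. Then
$|ER|\le nK^{-3/2}\le\sqrt{nL}$ for $L_0$ large, and $EA_j=n/(16K^2)$. By the
bounds of Hoeffding and Chernoff, the event
\[
 D_j=\big\{N\ge n/4,\ |R|\le2\sqrt{nL},\ A_j\ge n/(32K^2)\big\}
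\]
fails with probability at most $e^{-n/8}+2e^{-2L}+e^{-n/(32K)}\le4e^{-2L}$.
Given $N\ge1$ and $R$, the probability of $\{S_n>b\}$ is $\overline\Phi(z)$,
where $\overline\Phi$ is the standard normal tail and $z=(b-R)/(12\sqrt N)$.
On $D_j$ we have $\sqrt L/6\le z\le\sqrt L$. For $L_0$ large it follows that
\[
 p(\sigma)\ge\tfrac12\overline\Phi(\sqrt L)\ge e^{-L},\qquad
 E[\overline\Phi(z);D_j]\ge p(\sigma)/2.
\]
The contribution of $\{N=0\}$ to $p(\sigma)$ is nondecreasing in $\sigma_j$.
Since the normal density satisfies $\varphi(z)\ge z\overline\Phi(z)$, the
derivative of the remaining part with respect to $\sigma_j$ is
\[
 E\Big[\frac{A_j\varphi(z)}{12\sqrt N};\ N\ge1\Big]
 \ge\frac{n}{32K^2}\cdot\frac{\sqrt L}{72\sqrt n}\cdot\frac{p(\sigma)}2.
\]
Changing one coordinate from $-1$ to $1$ within the typical set therefore
multiplies $p$ by at least $1+\Delta$, where $\Delta=\sqrt{nL}/(2304K^2)$.

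Now let $\sigma$ be uniform on $\{-1,1\}^K$, so that it is typical with
probability at least $0.99$. Let each evaluation reveal the corresponding
$\sigma_j$. Condition on the randomness of the algorithm and on the revealed
signs, and suppose that it has stopped after at most $K/2$ evaluations. The
output is then fixed and the other signs are uniform. On the set of typical
$\sigma$ for which the output is within the required error, the values of $p$
differ by a factor of at most $1+5\vep$. Every point between two comparable
typical points is typical. So a chain in this set, for the coordinatewise
order, has at most $1+5\vep/\Delta$ elements, and the set is a union of that
many antichains. As in \citet{E45}, Sperner's theorem bounds its conditional
probability by
\[
 (1+5\vep/\Delta)\sqrt{2/K}\le\sqrt{2/K}+Ca_1^{3/2}\le0.01,
\]
for $a_1$ small and $L_0$ large. Suppose that the expected number of
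evaluations is at most $K/8$ for every typical $\sigma$. By Markov's
inequality, the probability that $\sigma$ is typical and the output is within
the required error is then at most $1/4+0.01$. Accuracy requires at least
$0.99\cdot2/3$, a contradiction.

For ruin, add a constant $\mu$ to each step and $n\mu$ to $b$. If $\mu$ is
large, all steps are positive with high probability, and
$p(\sigma)\le\psi_b\le(1+\vep/3)p(\sigma)$ for all $\sigma\in\{-1,1\}^K$. The
factor $1+5\vep$ above allows for this.

(ii) Put $k=2\lfloor L/(100\log L)\rfloor$, $\lambda=1/(256k^2)$,
$a=\lambda^{k+2}$ and $b=5k+1$. Under $F_0$ a step equals $2k+j$ with
probability $a\lambda^j/n$, for $1\le j\le k$, and equals $0$ otherwise. Let
$F_j$ be obtained by splitting the atom at $2k+j$ equally between the points
$2k+j\pm1/2$. The steps are nonnegative, so $\psi_b=p_b$.

Under $F_0$, exceeding $b$ takes either three nonzero steps or two whose
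indices add up to at least $k+2$. Hence
\[
 p_b\le a^3+k^2a^2\lambda^{k+2}\le a^2\lambda^{k+1}/128.
\]
Under $F_j$, two steps of sizes $2k+j+1/2$ and $3k+1-j$ are enough, and they
come from different atoms since $k$ is even. This gives
$p_b\ge a^2\lambda^{k+1}/8$. Under $F_0$, two steps of size $3k$ are enough.
In all cases $p_b\ge\lambda^{4k+5}\ge e^{-L}$ for $L_0$ large. No output is
within the required error for both $F_0$ and $F_j$.

The quantile functions of $F_0$ and $F_j$ differ only on the interval that
corresponds to the $j$th atom, and they have the same integral over it. One
evaluation thus distinguishes $F_0$ from at most two of the $F_j$. If the
expected number of evaluations under $F_0$ is at most $k/20$, then for some
$j$ the runs under $F_0$ and $F_j$ coincide with probability at least $9/10$.
This contradicts accuracy.
\end{proof}

\begin{rem}
For fixed $\vep$, parts (i) and (ii) together give a lower bound of order
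$((nL)^{1/3}+L)/\log L$ in the quantile model, for all $n\ge2$. By Chebyshev's
inequality it applies to every unbiased estimator with uniformly bounded
relative error. So the numbers of evaluations in Theorems \ref{thm:unb} and
\ref{thm:ruin} are optimal up to logarithmic factors, in both models. In the
quantile model the total cost in Theorem \ref{thm:unb} is also optimal when
$n\ge L^5$, and the number of evaluations in Theorems \ref{thm:tail} and
\ref{thm:ruin} has the optimal dependence on $\vep$ when $n\ge L^2/\vep$.
\end{rem}

\section{Examples}\label{sec:ex}

The algorithms need a value of $L$. Since $\psi_b\ge1-F(b)$, and
$p_b\ge1-F(b)$ for nonnegative steps, one may take $L=1-\log(1-F(b))$ in these
cases.

\begin{exmp}[Regularly varying tails]
Let the steps be nonnegative with a regularly varying tail, and let $b$ grow
at most polynomially in $n$. Then $L=O(\log n)$. Theorem \ref{thm:unb} gives
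bounded relative error at cost $n^{1/3}$ times a power of $\log n$, compared
with order $n$ in \citet{BL08} and \citet{MJB14}. The bound covers the central
range, the range of one big jump and the transition between them, and the tail
index is not used.
\end{exmp}

\begin{exmp}[Pareto steps]
For $1-F(x)=(1+x)^{-\alpha}$, $x\ge0$, the family in the experiments of
\citet{HS09}, $Q(u)=(1-u)^{-1/\alpha}-1$ has an elementary primitive. The
integral model applies with $L=1+\alpha\log(1+b)$. For all $n$ and $b\ge0$,
bounded relative error is obtained at a cost that is polynomial in $\log n$
and $\log(2+b)$. If a constant premium is subtracted from each step, Theorem
\ref{thm:ruin} gives the finite-time ruin probability at a cost of the same
kind.
\end{exmp}

The gain is in $n$. For fixed $n$ and a regularly varying tail, the mixtures
of \citet{HS09} have a cost that does not grow with $b$ and remain preferable.
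Theorem \ref{thm:low}(ii) shows that this is impossible for general $F$. The
constants above have not been optimized and the algorithms have not been
tested numerically. We do not know whether the terms $L^2$ and $L^5$ in the
total costs can be reduced.

\end{document}
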